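# Perfect simulation of locally stable point processes by reweighting the number of points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a birth-and-death Metropolis-Hastings sampler can be made by reweighting the number of points. Suppose the target is a Poisson process of mean count $\theta$ conditioned on a hereditary event. We obtain perfect simulation at expected cost $\theta^{O(1)}\Delta$. Here $\Delta$ is the largest lower-tail likelihood ratio between the point count of the target and that of a Poisson process with the same probability of being empty. The algorithm need not know $\Delta$. A parallel result holds for uniform sampling from a hereditary family of subsets of $N$ sites. In both settings we find the worst-case exponent for each exponential order of the vacancy probability, with matching lower bounds for algorithms which see the target only through its conditional intensity.

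The method extends to all locally stable densities, with stability constant $1$ in the lattice case. There the optimal worst-case cost is about $1.0873^N$, up to polynomial factors. An application to hard-core processes yields a uniform independent set of any $N$-vertex graph in $O(1.051^N)$ expected operations.

*Keywords:* BERNOULLI FACTORY; HARD-CORE PROCESS; KRUSKAL-KATONA THEOREM; LATTICE PROCESS; LOCAL STABILITY; METROPOLIS-HASTINGS; PAPANGELOU CONDITIONAL INTENSITY; PERFECT SIMULATION.

*AMS Subject Classification:* 60G55, 65C05, 68Q25, 05D05

## 1 Introduction

Kendall and Møller [11] showed that every locally stable point process can be simulated perfectly by dominated coupling from the past (CFTP). Their algorithms need only a stability constant and a routine which evaluates the Papangelou conditional intensity. Fast perfect samplers are now known when the interaction is weak [1, 8]. Without such a restriction, dominated CFTP can take time of order $e^\theta/\theta$, where $\theta$ is the mean size of the dominating Poisson pattern (Remark 5.4).

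In their Metropolis-Hastings algorithm, Kendall and Møller let the dominating counts perform random walks, with Geometric rather than Poisson equilibrium. This suggests treating the distribution of the count as a design parameter for the target chain as well, since any reweighting of the count can be undone by rejection. How much can be gained in this way, and which feature of the target governs the gain?

For a process conditioned on a hereditary event, we show that the cost is controlled by the distribution of its count alone, through the ratio $\Delta$ of Eq. (2.4). The reason is an isoperimetric inequality: by the Kruskal-Katona and Loomis-Whitney theorems, a large set of configurations has many routes down to the empty pattern. Polynomial $\Delta$ gives polynomial cost, even when the usual dynamics is trapped for an exponential time.

In the worst case, no method using the same information does better by more than a polynomial factor. Thus we also quantify the price of generality mentioned at the end of [11]. The table shows expected costs up to polynomial factors. The decimals come from numerical maximization of explicit functions.

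| Target | $N$ sites, stability constant 1 | Continuous space |
|---|---|---|
| Any locally stable process (optimal) | $1.0873^N$ | $e^{0.1303\,\theta}$ |
| Any hard-core process (upper bound) | $1.0505^N$ | $e^{0.0784\,\theta}$ |

The same bounds apply to estimation of the normalizing constant. The best explicit bases we know of for approximately counting independent sets in a general graph are $1.2041$ [7] and $1.1869$ [3]; see however Remark 6.2.

Several ingredients are borrowed. The chain is of the type introduced by Geyer and Møller [6]. Flattening a histogram by reweighting is the multicanonical method of Berg and Neuhaus [2], and learning weights in stages follows Jerrum, Sinclair and Vigoda [10]. Møller and Nicholls [16] combined tempering with perfect simulation. Our exact step adapts the regenerative method of Lee, Doucet and Łatuszyński [12], which builds on Murdoch and Green [18]. Hiding a random set is a standard way to prove oracle lower bounds [20].

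In §2 we fix notation and define $\Delta$. In §3 we turn a bound on hitting times into a perfect sampler. The main section is §4, where the reweighted chain is analysed. Worst-case exponents are found in §5, and §6 treats hard-core processes.

## 2 Locally stable point processes and their counts

We treat two settings together.

- In the *continuous case*, $S$ is a standard Borel space with a finite diffuse measure $\lambda$. The stability constant is $K$, and $\nu=K\lambda$.
- In the *lattice case*, $S$ consists of $N$ sites, $\nu$ is counting measure, and $K=1$.

Put $\theta=\nu(S)$, suppose $\theta\ge2$, and set $n=\lceil6\theta\rceil$. On the space $\Omega$ of finite subsets of $S$ define
$$\sigma(E)=\sum_{m\ge0}\frac1{m!}\,\nu^m\{(\xi_1,\dots,\xi_m)\text{ distinct}:\{\xi_1,\dots,\xi_m\}\in E\}.$$
We write $E_m$ for the members of $E$ having $m$ points.

The target has density proportional to $g$ with respect to $\sigma$, where $g(\emptyset)=1$. *Local stability* means that $g(x\cup\{\xi\})\le g(x)$. The conditional intensity is $\ell^*(x;\xi)=Kg(x\cup\{\xi\})/g(x)$, with $0/0=0$.

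An algorithm knows $S$, $\nu$ and $K$, and its *cost* is the number of evaluations of $\ell^*$. One value $g(x)$ costs at most $\#x$ evaluations. Our upper bounds also cover the number of arithmetic operations and random draws, in the usual idealized real-number model.

A measurable family $F\subseteq\Omega$ is *hereditary* if it contains $\emptyset$ and all subsets of its members. Then $g=\mathbf 1_F$ is locally stable. It is also repulsive in the sense of [11], because $\ell^*(x;\xi)=K\mathbf 1_F(x\cup\{\xi\})$ decreases in $x$.

Whenever two alternatives are given below, the continuous case comes first. Let
$$V_m(v)=\frac{v^m}{m!}\quad\text{or}\quad\binom vm ,$$
so that $\sigma(\Omega_m)=V_m(\theta)$. Call $v$ *valid for level $k\ge1$* if $v>0$, respectively $v>k-1$. On valid arguments $V_k$ increases from $0$ to $\infty$, and $V_0(v),\dots,V_k(v)$ is a positive log-concave sequence. Moreover
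$$V_m(v)\le e^v\quad\text{or}\quad V_m(v)\le 2^v\qquad(v\ge0). \tag{2.1}$$
The lattice bound follows by induction on $\lfloor v\rfloor$ from Pascal's rule. For hereditary $F$ we also have
$$\sigma(F_m)\le\theta\,\sigma(F_{m-1}),\qquad \sigma\{\#x>n\}\le\sum_{m>n}\frac{\theta^m}{m!}\le2^{-n}. \tag{2.2}$$

Let $Z=\sigma(F)$, so that the target $X$ with $g=\mathbf 1_F$ has vacancy probability $\mathbf P[X=\emptyset]=1/Z$. Define $u\in[0,\theta]$ and $m_0$ by
$$Z=e^u,\ m_0=\lfloor u\rfloor\qquad\text{or}\qquad Z=2^u,\ m_0=\lfloor u/2\rfloor .$$
Then
$$V_{m_0}(u)\ge Z/(2n). \tag{2.3}$$
In the continuous case $V_{m_0}(u)$ is the largest term of the exponential series, and Eq. (2.2) bounds the tail. In the lattice case use $Z/2\le(N+1)\max_{m\le u}\binom um\le2(N+1)V_{m_0}(u)$.

The *defect* of $F$ is
$$\Delta(F)=\max_{0\le m\le m_0}\frac{\sigma(F_m)}{V_m(u)}\ \ge1 . \tag{2.4}$$
In the continuous case this is $\max_{m\le u}\mathbf P[\#X=m]/\mathbf P[Y=m]$, where $Y$ is Poisson and $\mathbf P[Y=0]=\mathbf P[X=\emptyset]$.

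## 3 Perfect simulation in a general context: a bound on hitting times

Our weights will be estimated, and may occasionally be wrong. We therefore need a sampler whose exactness depends only on a bound valid for all weights.

**Theorem 3.1 (Perfect simulation from an atom):** *Let $P$ be a Markov kernel with invariant probability $\pi$, and let $o$ be a state of mass $p=\pi(\{o\})$. Let $H(x)$ be the mean hitting time of $o$ from $x$, with $H(o)=0$. Suppose positive integers $A$, $L$ are known such that*
$$p\ge2^{-L},\qquad \sup_xH(x)\le A/p .$$
*Then, without knowing $p$, one can draw exactly from $\pi$ using an expected $O(AL/p^2)$ transitions of $P$.*

**Proof:** We have $H-PH=1$ away from $o$. Integrating against $\pi$ shows that $H-PH=1-\mathbf 1_{o}/p$ everywhere. Hence a tour from $o$ back to $o$ has mean length $1/p$, and telescoping gives
$$\Big|\sum_{k<t}P^k(x,o)-pt\Big|\le A\qquad\text{for all }x,t. \tag{3.1}$$

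Let $T$ be the total length of $L$ independent blocks, each of $20A$ tours. Put $t=\lceil8A/p\rceil$. By Eq. (3.1), the mean number of visits to $o$ before time $t$ is at most $10A$. So a block is shorter than $t$ with probability at most $1/2$, and $\mathbf P[T<t]\le2^{-L}\le p$. Since $T\ge20A$,
$$\mathbf E[1/T]\le \frac p{8A}+\frac p{20A}\le\frac p{3A}.$$

The kernel $Q=\mathbf E[T^{-1}\sum_{k<T}P^k]$ preserves $\pi$. Using a fresh $T$ each time, one step of $Q$ takes an expected $O(AL/p)$ transitions of $P$. By Eq. (3.1),
$$2p/3\le Q(x,o)\le4p/3\qquad\text{for all }x.$$
Thus $\varepsilon=Q(o,o)/4$ satisfies $p/6\le\varepsilon\le Q(x,o)/2$.

Run $Q$ from $o$. Whenever a step from a state $x$ lands on $o$, stop and return $x$ with probability $\varepsilon/q$, where $q=Q(x,o)$. Every step then stops with probability exactly $\varepsilon$, and otherwise moves according to $Q'=(Q-\varepsilon\delta_o)/(1-\varepsilon)$. The output has law $\sum_k\varepsilon(1-\varepsilon)^k\delta_o(Q')^k$. This equals $\pi$, as one sees by iterating $\pi=\varepsilon\delta_o+(1-\varepsilon)\pi Q'$.

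It remains to toss an $(\varepsilon/q)$-coin. One step of $Q$ suffices to toss either an $\varepsilon$-coin or a $q$-coin. Repeatedly choose one of these at random and toss it, until a head appears. This takes at most $2/q$ tosses on average, and the head belongs to the $\varepsilon$-coin with probability $r=\varepsilon/(\varepsilon+q)\le1/3$.

Huber [9, Theorem 1] produces a $Cr$-coin from an expected $9.5C/\eta$ or fewer $r$-coins, provided $C>1$ and $Cr\le1-\eta$. We take $C=2$ and $\eta=1/3$. As in [19], write
$$\frac\varepsilon q=\frac r{1-r}=\sum_{k\ge1}2^{-k}(2r)^k .$$
So it suffices to draw $k$ with probability $2^{-k}$ and ask for $k$ heads from the $2r$-coin. This takes an expected $O(1/q)$ steps of $Q$, and is needed with probability $q$. The expected total is therefore $O(1/\varepsilon)=O(1/p)$ steps of $Q$. □

## 4 Perfect Metropolis-Hastings simulation with reweighted counts

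### 4.1 Shadows and boundaries

**Lemma 4.1:** *Let $E\subseteq\Omega_m$ and $E'\subseteq\Omega_{m-1}$ be measurable. Suppose that deleting any point from any member of $E$ gives a member of $E'$. If $v$ is valid for level $m$, then*
$$\min\Big\{\frac{\sigma(E)}{V_m(v)},1\Big\}\le\frac{\sigma(E')}{V_{m-1}(v)} .$$

**Proof:** This is immediate if $m=1$, if $E$ is empty, or if the right side is at least $1$. Exclude these cases.

In the continuous case, the Loomis-Whitney inequality [14], which holds for arbitrary product measures [5], gives
$$m!\,\sigma(E)\le\big((m-1)!\,\sigma(E')\big)^{m/(m-1)}.$$
Divide by $v^m$ and use $m/(m-1)>1$.

In the lattice case write $\sigma(E)=\binom wm$ with real $w\ge m$. Lovász's form of the Kruskal-Katona theorem [15, Problem 13.31] states that $\sigma(E')\ge\binom w{m-1}$. Hence $w\le v$, and
$$\frac{\sigma(E)}{\sigma(E')}\le\frac{w-m+1}m\le\frac{V_m(v)}{V_{m-1}(v)}. \qquad\square$$

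For $E\subseteq\Omega$, let $\partial E$ consist of those $x\in E$ for which $x\setminus\{\xi\}\notin E$ for some $\xi\in x$.

**Lemma 4.2:** *If $E$ is measurable, $\emptyset\notin E$, and $v$ is valid for level $l$, then*
$$\sum_{m=1}^l\frac{\sigma((\partial E)_m)}{V_m(v)}\ \ge\ \min\Big\{\frac{\sigma(E_l)}{V_l(v)},1\Big\}.$$

**Proof:** Put $b_m=\min\{\sigma(E_m)/V_m(v),1\}$, so that $b_0=0$. Lemma 4.1, applied to $E_m\setminus\partial E$ and $E_{m-1}$, gives $b_m\le b_{m-1}+\sigma((\partial E)_m)/V_m(v)$. Sum over $m$. □

### 4.2 Metropolis-Hastings chains

Fix a hereditary $F$ and a top level $k$ with $1\le k\le n$. Weights $W_0,\dots,W_k$ are *admissible* if $W_0=1$ and each $d_m=W_m/W_{m-1}$ lies in $[1,n]$. The chain lives on $\{x\in F:\#x\le k\}$. From a state with $m$ points it moves as follows.

- With probability $\theta/(4n^2)$, it draws $\xi$ from $\nu/\theta$ and adds it, provided the result is a new state of the chain.
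- For each existing point, with probability $d_m/(4n^2)$, it deletes that point.
- Otherwise it stays put. This has probability at least $1/2$.

Detailed balance holds for the probability measure
$$\pi(\mathrm dx)=\frac{\sigma(\mathrm dx)}{M\,W_{\#x}},\qquad M=\sum_{m\le k}\frac{\sigma(F_m)}{W_m}=\frac1{\pi(\{\emptyset\})}\in[1,e^\theta].$$

For $1\le l\le k$, let $u_l$ be the valid solution of $V_l(u_l)=2nW_l$. Put
$$R=\max_{1\le l\le k}\ \max_{0\le m\le l}\ \frac{W_m}{V_m(u_l)} . \tag{4.1}$$
This number can be computed from the weights alone. Log-concavity gives $V_m(u_l)\ge1$, so $1\le R\le n^n$.

**Proposition 4.3:** *For every hereditary $F$ and all admissible weights, the mean hitting time of $\emptyset$ from any state is at most $40n^8RM$.*

**Proof:** Let $E$ be a measurable set of states with $\emptyset\notin E$. Lemma 4.2 with $v=u_l$ gives
$$\sum_m\frac{\sigma((\partial E)_m)}{W_m}\ \ge\ \frac1R\min\Big\{\frac{\sigma(E_l)}{2nW_l},1\Big\}\ \ge\ \frac{\sigma(E_l)}{2nRM\,W_l},$$
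since $\sigma(E_l)/W_l\le M$. Summing over $l$,
$$\pi(E)\le2n^2RM\,\pi(\partial E). \tag{4.2}$$

Cheeger's inequality would square this constant and so double our exponents. We avoid that loss by tilting the level sets. Let $\varphi\in L^2(\pi)$ vanish at $\emptyset$, and put $D\varphi(x)=\max_{\xi\in x}|\varphi(x)-\varphi(x\setminus\{\xi\})|$, with $D\varphi(\emptyset)=0$. For $s>0$ take
$$E=\{x:|\varphi(x)|>s\,\#x/n\}.$$
This set omits $\emptyset$ and contains $\{|\varphi|>s\}$. On $\partial E$ we have $D\varphi>s/n$. Thus Eq. (4.2) gives
$$\pi(|\varphi|>s)\le2n^2RM\,\pi(nD\varphi>s).$$
Integrate against $2s\,\mathrm ds$. The Dirichlet form satisfies $\mathcal E(\varphi)\ge\pi((D\varphi)^2)/(4n^2)$, because $d_m\ge1$. Hence
$$\pi(\varphi^2)\le C\,\mathcal E(\varphi),\qquad C=8n^6RM .$$
As the chain is lazy, its kernel killed at $\emptyset$ has spectrum in $[0,1-1/C]$. The hitting time $\tau$ therefore satisfies $\mathbf P_\pi[\tau>t]\le e^{-t/C}$.

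Now start from any state and run for $t_0=4n^3$ steps. The probability that some initial point is never deleted is at most $ne^{-n}\le1/4$. On the complementary event, the state at time $t_0$ is formed from $t_0$ independent draws from $\nu/\theta$ (imagine one draw at every step). By a union bound, its law on that event, restricted to level $m$, is at most
$$\binom{t_0}m\frac{m!}{\theta^m}\,\sigma\ \le\ t_0^nW_kM\,\pi\ \le\ (4n^4)^ne^\theta\,\pi\ \le\ \tfrac14e^{2n^2}\pi .$$
With $t_1=\lceil2n^2C\rceil$ we obtain $\mathbf P_x[\tau>t_0+t_1]\le1/2$ for all $x$. Hence $\mathbf E_x\tau\le2(t_0+t_1)\le40n^8RM$. □

So Theorem 3.1 applies with $L=n$ and $A=\lceil40n^8R\rceil$. It draws exactly from $\pi$ at expected cost $n^{O(1)}RM^2$, which is $e^{O(n\log n)}$ whatever the weights.

The weights we want are the running maxima $U_m=\max_{j\le m}\sigma(F_j)$.

**Lemma 4.4:** *If the weights are admissible and $U_m\le W_m\le nU_m$ for all $m\le k$, then $M\le n+1$ and $R\le2n^2\Delta(F)$.*

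**Proof:** The bound on $M$ is clear. Let $Z$, $u$, $m_0$ be as in §2. Choose $k^*\le n$ with $\sigma(F_{k^*})=U_n$. By Eq. (2.2), $Z\le2n\sigma(F_{k^*})$.

We claim that $u_l\ge u$ for each $l$. If $l\ge k^*$, then $V_l(u_l)\ge Z$ and Eq. (2.1) applies. If $l<k^*$, let $v$ be the valid solution of $V_{k^*}(v)=Z$, so that $v\ge u$ by Eq. (2.1). Repeated use of Lemma 4.1 gives $\sigma(F_l)/V_l(v)\ge1/(2n)$. Hence $V_l(u_l)\ge V_l(v)$ and $u_l\ge v\ge u$.

Now let $m\le l$. Choose $j\le m$ with $W_m\le n\sigma(F_j)$, and put $i=\min\{j,m_0\}$. By log-concavity,
$$V_m(u_l)\ge\min\{V_i(u_l),V_l(u_l)\}.$$
The second term is at least $W_m$. The first is at least $V_i(u)$, and $V_i(u)\ge\sigma(F_j)/(2n\Delta(F))$. This last bound follows from Eq. (2.4) if $j\le m_0$, and from Eq. (2.3) otherwise. □

### 4.3 Algorithm for perfect simulation

A general locally stable density is handled through its hereditary level sets
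$$F^j=\{x:g(x)>2^{-j}\},\qquad j=1,\dots,n.$$
If $g=\mathbf 1_F$, all of these equal $F$.

**Theorem 4.5 (The reweighted sampler):** *In either setting of §2, there is an algorithm which draws exactly from any locally stable target at expected cost at most*
$$\theta^{O(1)}\max_{j\le n}\Delta(F^j),$$
*with an absolute constant in the exponent. It needs no advance information about $g$. At $\epsilon^{-2}$ times this expected cost, it estimates $\int g\,\mathrm d\sigma$ with relative error at most $\epsilon\in(0,1)$, with probability at least $3/4$.*

**Proof:** *Learning the weights.* For each $F=F^j$ run the following procedure.

```
Learn(F):
    W[0] ← 1
    for k = 1 ... n
        W[k] ← θ·W[k-1]
        make n^8 perfect draws from π, using W[0], ..., W[k]
        s ← (number with k points)/(number empty), or 0 if none is empty
        W[k] ← min{n, max{1, θs + 1/4}}·W[k-1]
    return W
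```

The weights are always admissible. Call $W_m$ *accurate* if $U_m\le W_m\le4U_m$, and suppose $W_0,\dots,W_{k-1}$ are accurate. By Eq. (2.2), the provisional value $\theta W_{k-1}$ lies in $[U_k,nU_k]$. So Lemma 4.4 applies, and each draw has expected cost $n^{O(1)}\Delta(F)$.

The ratio $s$ estimates $\sigma(F_k)/(\theta W_{k-1})\le1$, and $\pi(\{\emptyset\})\ge1/(n+1)$. By Hoeffding's inequality, both empirical frequencies are within $1/(3n^2)$ of their means, except with probability at most $e^{-n^3}$. In that case $s$ has error at most $1/(4\theta)$, and so
$$\sigma(F_k)\le(\theta s+\tfrac14)W_{k-1}\le\sigma(F_k)+\tfrac12W_{k-1}.$$
The cap at $n$ is then inactive, and the new $W_k$ is accurate. Thus all the weights $W^j_m$ are accurate with probability at least $1-n^2e^{-n^3}$.

*Joining the chains.* Join the $n$ chains, each with top level $n$, by identifying their empty states with a single state $o$. At $o$, choose $j$ uniformly and take a step of chain $j$. Let $M_j$ and $R_j$ be the constants of chain $j$.

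The joined chain is reversible for the measure with mass $1$ at $o$ and density $1/(nW^j_{\#x})$ at $(j,x)$. Its total mass is $\bar M=n^{-1}\sum_jM_j\le e^\theta$. Since $M_j\le n\bar M$, Proposition 4.3 lets us apply Theorem 3.1 with $L=n$ and $A=\lceil40n^9\max_jR_j\rceil$.

*Rejection.* Put
$$\Gamma=\max_j2^{-j}W^j_n\ge\tfrac12,\qquad \bar g=\sum_j2^{-j}\mathbf 1_{F^j}.$$
On $F^n$ we have $\bar g\ge g/2$. Draw exactly from the joined chain's equilibrium. If the result is $(j,x)$, accept $x$ with probability
$$\frac{2^{-j}W^j_{\#x}\,g(x)}{2\Gamma\,\bar g(x)}\ \le1 .$$

A result $o$ is used to cover the remaining configurations,
$$\Omega^\circ=\{\emptyset\}\cup\{\#x>n\}\cup\{g\le2^{-n}\}.$$
Let $g_0(x)=1$ if $x=\emptyset$ or $\#x>n$, and $g_0(x)=2^{-n}$ otherwise. Then $g\le g_0$ on $\Omega^\circ$, and $z_0=\int g_0\,\mathrm d\sigma\le2$. Draw $x$ from $g_0\sigma/z_0$ by first drawing its count, which has mean $O(n)$. Accept it with probability
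$$\frac{z_0\,g(x)\,\mathbf 1_{\Omega^\circ}(x)}{2n\Gamma\,g_0(x)}\ \le1.$$

Summing over $j$, one attempt accepts according to the measure $g\sigma/(2n\Gamma\bar M)$ on all of $\Omega$. Repeating until acceptance therefore gives an exact draw, *whether or not the weights are accurate*.

*Cost.* Write $Z_g=\int g\,\mathrm d\sigma\ge1$. With accurate weights, $\bar M\le n+1$ and $\Gamma\le4\max_j2^{-j}\sigma(F^j)\le4Z_g$. Each attempt then succeeds with probability at least $1/(8n(n+1))$, and has expected cost $n^{O(1)}\max_j\Delta(F^j)$.

After an inaccurate weight, the conditional expected cost of everything that follows is $e^{O(n\log n)}$, because $\Gamma,R_j\le n^n$ and $\bar M\le e^\theta$. This contributes $O(1)$ to the overall expectation.

Finally, $Z_g=2n\Gamma\,\mathbf P[\text{accept}]/\mathbf P[\text{draw is }o]$. With accurate weights both probabilities are at least $n^{-O(1)}$, so $n^{O(1)}\epsilon^{-2}$ attempts give the required estimate. □

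## 5 The price of generality

For $0\le\beta\le a\le1$ define
$$h(\beta,a)=\beta\log\frac{ea}\beta\qquad\text{or}\qquad a\log a-\beta\log\beta-(a-\beta)\log(a-\beta).$$
Let $z(a)=a$ or $a\log2$, and let $\beta_0(a)=a$ or $a/2$. On $[0,\beta_0(a)]$ the function $h(\cdot,a)$ increases from $0$ to $z(a)$. Also $h(\beta,1)-h(\beta,a)$ is nonnegative and nondecreasing in $\beta$. There is therefore a unique $\beta(a)\le\beta_0(a)$ with $h(\beta(a),1)=z(a)$. Put
$$c(a)=z(a)-h(\beta(a),a),\qquad c^*=\max_{0\le a\le1}c(a).$$
Numerically, $c^*\approx0.1303$ in the continuous case and $c^*\approx0.0837$ in the lattice case.

We use the bounds
$$V_m(a\theta)\ge\frac1n\,e^{\theta h(m/\theta,a)},\qquad\sum_{j\le m}V_j(\theta)\le e^{\theta h(m/\theta,1)}, \tag{5.1}$$
for $m\le\beta_0(a)\theta$ and $m\le\beta_0(1)\theta$ respectively. The second is the Chernoff bound. The first follows from Stirling's formula in the continuous case. In the lattice case it follows by bounding the integrand in
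$$\Big[(v+1)\binom vm\Big]^{-1}=\int_0^1t^m(1-t)^{v-m}\,\mathrm dt$$
by its maximum.

**Theorem 5.1 (The exponent for a given vacancy probability):**

**(a)** *If $F$ is hereditary and $\sigma(F)=e^{\theta z(a)}$, then $\Delta(F)\le n\,e^{\theta c(a)}$.*

**(b)** *Fix $a\in(0,1)$ and let $\theta$ be large. Consider any randomized algorithm which sees the target only through $\ell^*$, and whose output is within total variation distance $1/4$ of the target for every hereditary $F$. There is an $F$ with $\log\sigma(F)=\theta z(a)+O(\log\theta)$ on which its expected cost is at least $\theta^{-O(1)}e^{\theta c(a)}$. Here the constants may depend on $a$.*

**Proof:** **(a)** We have $u=a\theta$ and $\sigma(F_m)\le\min\{V_m(\theta),\sigma(F)\}$. By Eq. (5.1),
$$\log\Delta(F)\le\log n+\theta\max_{\beta\le\beta_0(a)}\big[\min\{h(\beta,1),z(a)\}-h(\beta,a)\big].$$
The bracket is nondecreasing up to $\beta(a)$ and decreasing afterwards. Its maximum is $c(a)$.

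**(b)** Let $b=\lfloor\beta(a)\theta\rfloor$ and $F^0=\{x:\#x\le b\}$. By Eq. (5.1),
$$\theta^{-O(1)}e^{\theta z(a)}\le\sigma(F^0)\le e^{\theta z(a)}.$$
We hide a random family $G$ alongside $F^0$.

In the lattice case, put $w=\lceil aN\rceil+4$. Let $G$ consist of all subsets of a uniformly chosen set of $w$ sites.

In the continuous case, put $w=a\theta+3$. Cut $S$ into $J$ cells of equal measure, and select $\lfloor Jw/\theta\rfloor$ of them uniformly. Let $G$ consist of the configurations lying in selected cells with at most one point per cell. Then $\sigma(G)=(1+\theta/J)^{\lfloor Jw/\theta\rfloor}\to e^w$ as $J\to\infty$, and we fix a large $J$.

In both cases $G$ is hereditary and $\sigma(G)\ge16\,\sigma(F^0)$. So the target for $F^0\cup G$ has more than $b$ points with probability at least $15/16$, whereas the target for $F^0$ never does. A fixed configuration with more than $b$ points lies in $G$ with probability at most
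$$\delta=V_b(w)/V_b(\theta)\le\theta^{O(1)}e^{-\theta c(a)},$$
by Stirling's formula and the definition of $\beta(a)$.

Run the algorithm on $F^0$ and on $F^0\cup G$ with the same internal randomness. The runs agree until a query $(x,\xi)$ has $x\cup\{\xi\}\in G\setminus F^0$. The run on $F^0$ is independent of $G$, so the runs separate with probability at most $\delta$ times its expected cost. Accuracy forces them to separate with probability at least $15/16-1/4-1/4=7/16$. □

Applying part (a) to each level set in Theorem 4.5 gives the following.

**Corollary 5.2:** *In either setting of §2, the least worst-case expected cost of perfect simulation over all locally stable targets is $e^{c^*\theta+O(\log\theta)}$. This is unchanged if targets are restricted to be repulsive, or if a total variation error of $1/4$ is allowed.*

**Remark 5.3:** For $g=\mathbf 1_F$ on the lattice, an evaluation of $\ell^*$ is a membership test. Thus uniform sampling from an arbitrary hereditary family on $N$ elements takes an expected $O(1.088^N)$ membership tests, and the base $e^{c^*}$ cannot be lowered.

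**Remark 5.4:** Two continuous examples compare Theorem 4.5 with the spatial birth-and-death algorithm of [11, §4].

First let $F=\{\#x\le1\}$. Until the dominating process becomes empty, the lower sandwiching process stays empty and the upper one equals the dominating process. Coalescence within time $t$ therefore has probability at most $(1+\theta t)e^{-\theta}$. Yet $\Delta(F)\le\theta$.

Next split $S$ into halves of equal measure, and let $F$ consist of the patterns lying in one half. The birth-and-death process with unit death rate can change halves only through $\emptyset$. In equilibrium it visits $\emptyset$ within time $t$ with probability at most $(1+\theta t)/(2e^{\theta/2}-1)$. No choice of coupling can make this dynamics fast. Yet $\Delta(F)\le2$.

## 6 Discussion and application to hard-core processes

The families in Theorem 5.1(b) impose constraints involving many points at once. Pairwise constraints lead to smaller defects.

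Call $F$ *hard-core* if it consists of the configurations containing no related pair, for some symmetric measurable relation on $S$. This includes the Strauss process with interaction parameter $0$, for any radius and activity. In the lattice case it gives the independent sets of an arbitrary graph.

Let $\chi(t)=t$ or $\log_2(1+t)$, and define
$$c_{\rm hc}=\sup_{0<t\le1,\ \rho}\ \frac{\log(1+t\rho)-\chi(t)\log(1+\rho)}{\rho},$$
where $\rho>0$, respectively $\rho\ge1$. Numerically, $c_{\rm hc}\approx0.0784$ (near $\rho=3.5$) in the continuous case, and $c_{\rm hc}\approx0.04925$ (near $\rho=7.2$) in the lattice case.

**Theorem 6.1 (Hard-core processes):** *In either setting of §2, every hard-core family satisfies $\Delta(F)\le\theta^{O(1)}e^{c_{\rm hc}\theta}$. In particular, for any graph on $N$ vertices, one can draw an exactly uniform independent set in $O(1.051^N)$ expected operations. The number of independent sets can be estimated with relative error $\epsilon$, with probability at least $3/4$, in $O(1.051^N\epsilon^{-2})$ expected operations.*

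**Proof:** Write $i_m=\sigma(F_m)$, and put $q_m=(m+1)i_{m+1}/i_m$ when $i_m>0$. Note that $q_0=\theta$. We first recall the argument of Moon and Moser [17], which works in both settings.

Let $a(y)$ be the $\nu$-measure of the points which can be added to $y$ without leaving $F$. Let $x\in F_m$ with $m\ge2$. A point which can be added to two of the sets $x\setminus\{\xi\}$ can be added to $x$. Hence
$$\sum_{\xi\in x}a(x\setminus\{\xi\})\le\theta+(m-1)a(x).$$
Integrate over $F_m$. The left side becomes $\int_{F_{m-1}}a^2\,\mathrm d\sigma$, which is at least $(mi_m)^2/i_{m-1}$ by Cauchy-Schwarz. This gives $mq_{m-1}\le\theta+(m-1)q_m$. Equivalently,
$$(\theta-q_m)/m\ \text{ is nonincreasing in }m\ge1,\text{ as long as }i_m>0. \tag{6.1}$$

If $n^2Z\ge\sigma(\Omega)$, then $\theta-u=O(\log n)$. For $m\le m_0$ we then have $V_m(\theta)/V_m(u)\le e^{\theta-u}=n^{O(1)}$, and we are done.

Otherwise choose $\rho\le\theta$, with $\rho\ge1$ in the lattice case, such that
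$$(1+\rho)^y=n^2Z,\qquad y=\theta/\rho .$$
For $0\le j\le\lceil y\rceil$ set
$$T_j=\binom yj\rho^j=\frac1{j!}\prod_{l<j}(\theta-l\rho)>0,$$
and let $j^*$ maximize $T_j$. The binomial theorem and Eq. (2.2) give $(1+\rho)^{\lfloor y\rfloor}\le2nT_{j^*}$. Since $2(1+\rho)\le n$, it follows that $T_{j^*}\ge Z$.

We claim that $i_m\le T_m$ for $m\le j^*$. If not, then $q_l>\theta-l\rho$ for some $1\le l<m$. By Eq. (6.1) this inequality persists for all larger indices below $j^*$. That gives $i_{j^*}>T_{j^*}\ge Z$, which is impossible.

For $m>j^*$ we have $i_m\le Z\le T_{j^*}$. Therefore, for every $m$ and every $t\in(0,1]$,
$$i_mt^m\le\max_{j\le j^*}T_jt^j\le(1+t\rho)^{\lceil y\rceil}\le n(1+t\rho)^y .$$
Given $1\le m\le m_0$, take $t=m/u$ or $t=m/(u-m)$, so that $t\le1$. The first bound in Eq. (5.1) becomes
$$V_m(u)\,t^m\ge Z^{\chi(t)}/n\ge(1+\rho)^{y\chi(t)}/n^3 .$$
Dividing, $i_m/V_m(u)\le n^4e^{c_{\rm hc}\theta}$. The algorithmic statements follow from Theorem 4.5, since $e^{c_{\rm hc}}<1.051$ in the lattice case. □

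**Remark 6.2:** The base $1.051$ improves on the bases $1.2041$ and $1.1869$ for approximate counting in [7] and [3], and the sampler is exact. The references of [13] include a 2026 subexponential algorithm for 3-SAT, which we have not examined. If it is correct, the reductions of Dell and Lapinskas [4] should give asymptotically faster approximate counting for explicitly presented graphs. That would not affect the unconditional bounds of §5, or the bounds on defects and hitting times.

These results concern exponential rates. The polynomial factors in our proofs are large, and we do not propose the algorithm as a practical replacement for dominated CFTP at weak interaction. Nor do we claim that $\Delta(F)$ is the optimal cost for each individual family, or that $c_{\rm hc}$ is best possible.

Since the lower bound already holds for repulsive processes, it would be interesting to know the corresponding price for attractive ones. It would also be worth finding out whether the exponent $c_{\rm hc}$ extends to Strauss processes with a positive interaction parameter.

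## References

[1] K. Anand, A. Göbel, M. Pappik, and W. Perkins. Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450, 2023.

[2] B.A. Berg and T. Neuhaus. Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.*, 68:9–12, 1992.

[3] K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[4] H. Dell and J. Lapinskas. Fine-grained reductions from approximate counting to decision. *ACM Trans. Comput. Theory*, 13(2), 2021.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Prob.*, 20:1893–1901, 1992.

[6] C.J. Geyer and J. Møller. Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, 21:359–373, 1994.

[7] L.A. Goldberg, J. Lapinskas, and D. Richerby. Faster exponential-time algorithms for approximately counting independent sets. *Theoret. Comput. Sci.*, 892:48–84, 2021.

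[8] M. Huber. Spatial birth-death swap chains. *Bernoulli*, 18:1031–1041, 2012.

[9] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 25:577–591, 2016.

[10] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51:671–697, 2004.

[11] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, 25 January 2000.

[12] A. Lee, A. Doucet, and K. Łatuszyński. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770, 2014.

[13] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[14] L.H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55:961–962, 1949.

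[15] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, Amsterdam, 1979.

[16] J. Møller and G. Nicholls. Perfect simulation for sample-based inference. Technical Report R-99-2011, Aalborg University, 1999.

[17] J.W. Moon and L. Moser. On a problem of Turán. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 7:283–286, 1962.

[18] D.J. Murdoch and P.J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.*, 25:483–502, 1998.

[19] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Prob.*, 15:93–115, 2005.

[20] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40:1715–1737, 2011.
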